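\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bdelta}{\boldsymbol{\delta}}

\title{The Price of Removing Gradient Anchors in Hierarchical Sign-Based Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

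\begin{document}
\maketitle

\begin{abstract}
In hierarchical sign-based federated learning, heterogeneous data leave an error term proportional to the gradient dissimilarity $\zeta$. Kazemi et al.\ remove it by adding a correction to each gradient before its sign is taken. Their correction is computed from full-precision gradient anchors, which must also be transmitted. We determine how far these anchors can be reduced. We consider all randomized methods that choose their query points and pre-sign corrections adaptively and receive at most $S$ anchor bits per cluster. Gradients are exact, the losses are $L$-smooth in the $\ell_\infty$ norm, the initial gap is $\Delta$, and the goal is a gradient of $\ell_1$ norm $\eps$. Let $\kappa=L\Delta/\eps^2$ be large and let the dimension satisfy $d\ge\kappa^8$. If $\zeta$ is below $\eps$ by a fixed fraction, $\mathcal{O}(\kappa)$ sign steps suffice without anchors. If $\zeta$ is above $\eps$ by a fixed fraction, and at most $2^\kappa\eps$, the optimal number of steps for two equal clusters is $\Theta(\kappa\log\log(16+\min\{d,d\kappa/S\}))$. In this regime, discarding the anchors costs a factor $\Theta(\log\log d)$, and a dimension-free rate needs $\Omega(d\kappa)$ anchor bits. We also reduce the known error term from $2\zeta$ to $\zeta$ and show that the new coefficient is optimal. When $\zeta/\eps$ exceeds an absolute constant, the lower bound also covers momentum and error feedback.
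\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, SignSGD, data heterogeneity, drift correction, oracle complexity, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

In hierarchical federated learning (HFL), clusters of devices report to edge servers, and a cloud server combines the work of the edges. The device uplink is usually the scarce resource. This makes sign-based methods attractive, since a device then sends one sign per gradient coordinate~\cite{bernstein}. When clusters hold different data, however, the signs of their gradients need not reveal the sign of the average gradient.

Kazemi, Azimi-Abarghouyi, Fodor, and Fischione~\cite{kazemi} analyzed this effect in $\ell_\infty$ geometry. Their basic method, $\mathtt{HierSignSGD}$, has a convergence bound with a non-vanishing term $2\zeta$, where $\zeta$ measures the dissimilarity of the cluster gradients. Their second method, $\mathtt{DC\text{-}HierSignSGD}$, lets a device send $\sgn(\bg+\bdelta)$ in place of $\sgn(\bg)$, with a correction $\bdelta$ supplied by the servers. At full correction strength the term disappears. With exact gradients, accuracy $\eps$ is then reached in $\mathcal{O}(L\Delta/\eps^2)$ steps, whatever the dimension $d$.

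The correction is built from \emph{anchors}: once per global round, each device uploads a full-precision gradient, at a cost of $32d$ bits. It is not clear that this is needed. A corrected sign compares each gradient coordinate with a threshold that the server chooses. The server could therefore try to learn the right correction from the signs themselves, perhaps helped by a few scaling factors. Can it do so without slowing down?

We show that in the worst case it cannot, and we find the order of the slowdown. Without anchors, the dimension-free rate survives down to accuracy $\zeta$ and no further. Below that level the number of steps grows by a factor $\Theta(\log\log d)$. The reason is that a server must find the order of magnitude of a gradient coordinate before it can place a useful threshold. There are about $\log d$ relevant orders of magnitude, and $\ell_\infty$-smoothness allows them to be reshuffled after every short move of the model.

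\subsection{Related Literature}

SignSGD and majority voting were analyzed in~\cite{bernstein}, and their connection with $\ell_\infty$-smoothness was developed in~\cite{balles}. Safaryan and Richt\'arik~\cite{safaryan} observed that rescaling the local losses changes the global objective but not the transmitted signs. This rules out general guarantees for uncorrected signs on heterogeneous data. The argument fails once corrections are allowed, because thresholds detect scale. Known remedies for the bias of signs include randomized signs~\cite{jin,safaryan} and error feedback~\cite{karimireddy}. Recently, Jiang, Li, and Zhang~\cite{jiang} proved an error floor for one randomized majority-vote method and avoided it by tracking compressed gradient increments. Their analysis assumes Euclidean smoothness, and their rates with sign compression depend polynomially on $d$.

In the geometry used here, Tao, Yu, and Zhang~\cite{tao} proved tight lower bounds for single-worker SignSGD with a constant step-size. Their noiseless term is $L\Delta/\eps^2$. Carmon et al.~\cite{carmon} proved a lower bound of this order for all randomized methods in Euclidean geometry. We borrow their use of hidden random directions together with a soft projection. Bit lower bounds for general encoders are known for convex problems~\cite{mayekar,alistarh}. In our problem general encoders attain the dimension-free rate with $\mathcal{O}(d)$ bits per step, so the extra factor has to come from the form of a corrected sign. To bound what such signs reveal, we adapt the product argument for decision trees of Nisan, Rudich, and Saks~\cite{nisan}. Our matching algorithm combines two known ideas, the compression of gradient differences~\cite{diana,ef21} and rounding on a geometric grid~\cite{natural}.

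\subsection{Contributions}

The main result is the lower bound. We know of no earlier one that holds for arbitrary pre-sign corrections and exceeds the order $L\Delta/\eps^2$ with exact gradients.

\begin{itemize}
\item We prove a lower bound for every randomized corrected-sign method, as a function of its anchor budget (Theorem~\ref{thm:lower}). It uses two equal clusters and exact gradients. It requires that $L\Delta/\eps^2$ be large, that $d\ge(L\Delta/\eps^2)^8$, and that $\zeta\ge(1+\omega)\eps$ for some fixed $\omega>0$. For $\zeta\ge6000\eps$ it also covers devices with linear memory (Theorem~\ref{thm:memory}).

\item We give an exact-gradient algorithm that matches this bound for every anchor budget, provided that $\log(\zeta/\eps)=\mathcal{O}(L\Delta/\eps^2)$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}). One of its versions uses no anchors.

\item We improve the term $2\zeta$ of~\cite[Thm.~1]{kazemi} to $\zeta$ (Theorem~\ref{thm:zeta}). The lower bound shows that no corrected-sign method with $o(d)$ anchor bits has a dimension-free guarantee with a smaller coefficient.
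\end{itemize}

\textit{Notation:} Vectors are bold. The sign function acts entrywise, with $\sgn(0)=0$, and $\odot$ is the entrywise product. We write $(x)_+=\max\{x,0\}$. A subscript on $\mathcal{O}$ or $\Theta$ lists the parameters on which the hidden constants depend.

\section{Hierarchical FL with Corrected Signs}\label{sec:model}

There are $Q$ clusters with losses $\F_q:\R^d\to\R$ and positive weights $p_q$ that sum to one. The global loss is $\F=\sum_qp_q\F_q$, and the initial model is $\mathbf{0}$. We use the assumptions of~\cite{kazemi}.

\begin{itemize}
\item[$\blacktriangleright$] \textbf{A1) Initial gap}: $\F(\mathbf{0})-\inf\F\le\Delta$.
\item[$\blacktriangleright$] \textbf{A2) Smoothness}: for all $q$, $\bv$, and $\bw$,
\[
\|\nabla\F_q(\bv)-\nabla\F_q(\bw)\|_1\le L\|\bv-\bw\|_\infty .
\]
\item[$\blacktriangleright$] \textbf{A3) Noise}: mini-batch gradients are unbiased, with variance at most $\sigma^2/B$ in each coordinate.
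\item[$\blacktriangleright$] \textbf{A4) Dissimilarity}: for all $\bw$,
\[
\textstyle\sum_qp_q\|\nabla\F_q(\bw)-\nabla\F(\bw)\|_1\le\zeta .
\]
\end{itemize}

Except in Theorem~\ref{thm:zeta}, gradients are exact and each cluster acts as a single device. This includes clusters of identical devices that receive a common correction, because their majority vote is unanimous. Exact gradients satisfy A3, so the lower bounds apply for every $\sigma$ and $B$.

We merge the edge servers and the cloud into one coordinator with free internal communication. A \emph{corrected-sign method} with $N$ steps and \emph{anchor budget} $S$ works as follows. At step $t$, the coordinator chooses a point $\bv_q^t$ and a correction $\bdelta_q^t$ in $\R^d$ for each cluster $q$, and receives
\begin{equation}\label{eq:oracle}
\sgn\big(\nabla\F_q(\bv_q^t)+\bdelta_q^t\big).
\end{equation}
In the same step it may request an anchor. It names a length and an arbitrary function of the gradients that cluster $q$ has computed so far, and receives the value of this function as a bit string of that length. It never requests more than $S$ bits in total from one cluster. All choices may depend on the messages of earlier steps, on the problem parameters, and on a random seed. After step $N$ the coordinator outputs a point $\hat\bw$. The method has \emph{accuracy} $\eps$ if
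\[
\E\|\nabla\F(\hat\bw)\|_1\le\eps
\]
for all losses that satisfy A1, A2, and A4.

$\mathtt{HierSignSGD}$ is such a method with $S=0$. $\mathtt{DC\text{-}HierSignSGD}$ with $T_G$ global rounds and 32-bit anchors has $S=32dT_G$. Randomized signs correspond to random corrections. Norms, scaling factors, and sparse lists of coordinates can be sent as anchors. Throughout, we write
\begin{equation}\label{eq:kappa}
\kappa=\frac{L\Delta}{\eps^2},\qquad X=\min\Big\{d,\frac{d\kappa}{S}\Big\},
\end{equation}
with $X=d$ when $S=0$. Thus $X$ is roughly the number of coordinates per anchor bit when the budget is spread over $\kappa$ rounds.

\section{The $\mathtt{SearchSignGD}$ Algorithm}\label{sec:upper}

This section gives the upper bounds against which the lower bound will be measured.

\subsection{Pseudocode}

Algorithm~\ref{alg:search} keeps an estimate $\bc_q$ of each cluster gradient. A parameter $k\in\{1,\dots,d\}$ sets the anchor size, and $k=1$ means that no anchor is sent. Put
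\[
J_k=\lceil\log_2(6d/k)\rceil,\qquad b_k=\lceil\log_2(2J_k+1)\rceil .
\]
The subroutine $\mathtt{Refine}(\bw,R)$ assumes that $\bg_q=\nabla\F_q(\bw)$ satisfies $\|\bg_q-\bc_q\|_1\le R$. It treats all clusters in parallel.

\begin{enumerate}
\item \textbf{Anchor (only if $k\ge2$):} In one step, the cluster sends the integer vector $\mathbf{n}$ obtained by rounding $k(\bg_q-\bc_q)/R$ toward zero. Then $\bc_q$ is replaced by $\bc_q+R\mathbf{n}/k$.

\item \textbf{Search:} The points $\pm2^{-l}R/k$, $0\le l\le J_k$, cut $[-R/k,R/k]$ into $2J_k+1$ closed cells. The coordinator locates every entry of $\bg_q-\bc_q$ in a cell by binary search. One step with $\bdelta_q=-\bc_q-\boldsymbol{\theta}$ compares all entries with their current thresholds $\boldsymbol{\theta}$, so $b_k$ steps suffice.

\item \textbf{Update:} If the cell of an entry is $\pm[\theta,2\theta]$, the corresponding entry of $\bc_q$ changes by $\pm4\theta/3$. Entries in the central cell are left unchanged.
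\end{enumerate}

\begin{algorithm}[t]
\caption{$\mathtt{SearchSignGD}$}\label{alg:search}
Set $\mu=\eps/(5L)$, $T_G=\lceil10\kappa\rceil$, $\bw^{(0)}=\mathbf{0}$, all $\bc_q=\mathbf{0}$\;
Let $T_0\ge0$ be the least integer with $2^{T_0+1}L\mu\ge\sqrt{2L\Delta}+\zeta/\min_qp_q$\;
\For{$l=T_0,T_0-1,\dots,1$}{$\mathtt{Refine}(\mathbf{0},2^{l+1}L\mu)$\;}
\For{$t=0,\dots,T_G-1$}{
$\mathtt{Refine}(\bw^{(t)},2L\mu)$\;
$\bw^{(t+1)}=\bw^{(t)}-\mu\sgn\big(\sum_qp_q\bc_q\big)$\;}
Output $\bw^{(t)}$ for a uniform $t\in\{0,\dots,T_G-1\}$.
\end{algorithm}

\subsection{Convergence Analysis}

We first record when no correction is needed. In a global round of $\mathtt{HierSignSGD}$, each cluster starts from the cloud model and takes $T_E$ steps of size $\mu$ against the sign of its own stochastic gradient. The cloud then averages the resulting models with weights $p_q$.

\begin{theorem}\label{thm:zeta}
Under A1--A4, $\mathtt{HierSignSGD}$ with single-device clusters satisfies
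\begin{multline*}
\frac1{T_G}\sum_{t=0}^{T_G-1}\E\|\nabla\F(\bw^{(t)})\|_1
\le\frac{\Delta}{\mu T_GT_E}+\zeta\\
+\frac{2\sigma d}{\sqrt B}+\Big(\frac{3T_E}2-1\Big)L\mu .
\end{multline*}
In particular, with exact gradients and $\zeta<\eps$, accuracy $\eps$ is attained in $\lceil2L\Delta/(\eps-\zeta)^2\rceil$ steps with $S=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:zeta}.\end{proof}

For smaller $\eps$ we use Algorithm~\ref{alg:search}.

\begin{theorem}\label{thm:upper}
Under A1, A2, and A4, with exact gradients, Algorithm~\ref{alg:search} has accuracy $\eps$. Let $I=T_G+T_0$. For $k=1$ it uses $Ib_1$ steps and no anchors. For $k\ge2$ it uses $I(b_k+1)$ steps and $I\lceil k\log_2(9d/k)\rceil$ anchor bits per cluster.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{remark}
We have $b_1=\log_2\log_2d+\mathcal{O}(1)$, and $b_1\le7$ for all $d\le10^{18}$. With exact gradients, seven sign vectors per model update can therefore replace the 32-bit anchor at any practical model size. The next section shows that no fixed number works for all $d$.
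\end{remark}

\section{The Cost of Learning the Correction}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\omega\in(0,1/2]$ there are $c_\omega,C_\omega>0$ with the following property. Let $Q=2$ and $p_1=p_2=1/2$, and suppose that
\[
\zeta\ge(1+\omega)\eps,\qquad\kappa\ge C_\omega,\qquad d\ge\kappa^8 .
\]
Then every corrected-sign method with accuracy $\eps$ and anchor budget $S\ge0$ has
\begin{equation}\label{eq:lower}
N\ge c_\omega\,\kappa\log\log(16+X).
\end{equation}
\end{theorem}
\begin{proof}See Appendices~\ref{app:instance} and~\ref{app:lower}.\end{proof}

The hard instance has $\Theta_\omega(\kappa)$ stages. To pass a stage, the method must guess a hidden phase in each of many coordinates. Each coordinate also has a hidden weight, drawn from about $\log X$ widely separated levels that carry equal shares of the gradient norm. A threshold says nothing about the phase unless it lies at the level of the weight. In $b$ steps, a search tree for one coordinate contains only $2^{\mathcal{O}(b)}$ thresholds, so a stage takes order $\log\log X$ steps. The weights are drawn afresh for every stage. They can be probed only near that stage, whose location stays hidden until the previous one is passed.

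Devices often apply the sign to a running sum of gradients. A \emph{method with memory} is defined as in Section~\ref{sec:model}, except that \eqref{eq:oracle} is replaced by
\[
\sgn\Big(\sum_{t'\le t}\mathbf{m}_q^{t,t'}\odot\nabla\F_q(\bv_q^{t'})+\bdelta_q^t\Big),
\]
where the coordinator also chooses the vectors $\mathbf{m}_q^{t,t'}\in\R^d$ at step $t$. This includes momentum. It also includes error feedback~\cite{karimireddy}, with the scaling factors rounded and sent as anchors.

\begin{theorem}\label{thm:memory}
There are absolute constants $c,C>0$ such that, for two equal clusters with $\zeta\ge6000\eps$, $\kappa\ge C$, and $d\ge\kappa^8$, every method with memory that has accuracy $\eps$ and anchor budget $S$ has $N\ge c\,\kappa\log\log(16+X)$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:instance} and~\ref{app:lower}.\end{proof}

We have not optimized the constant $6000$ or the exponent $8$. Combining the upper and lower bounds gives the complexity.

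\begin{corollary}\label{cor:tight}
Consider two equal clusters with exact gradients. Let $\omega\in(0,1/2]$, $\kappa\ge C_\omega$, and $d\ge\kappa^8$. Let $N^\star$ be the least number of steps of a corrected-sign method with accuracy $\eps$ and anchor budget $S$. If $\zeta\le(1-\omega)\eps$, then $N^\star=\mathcal{O}_\omega(\kappa)$. If $(1+\omega)\eps\le\zeta\le2^\kappa\eps$, then
\[
N^\star=\Theta_\omega\big(\kappa\log\log(16+X)\big).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Under the hypotheses of Theorem~\ref{thm:lower}, we draw three conclusions about the results of~\cite{kazemi}.

\begin{itemize}
\item \textbf{The error floor is $\zeta$.} Fix $L$, $\Delta$, $\zeta$, and $\eps$, and let $d\to\infty$ with $S=o(d)$. Then $X\to\infty$, so the number of steps cannot stay bounded. Any $\eps>\zeta$, in contrast, is reached in a bounded number of steps. Since $\omega$ is arbitrary, the coefficient of $\zeta$ in Theorem~\ref{thm:zeta} cannot be lowered. This holds for all step-size schedules, numbers of local steps, and aggregation rules.

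\item \textbf{The anchor traffic has optimal order.} With exact gradients, one local step, and full correction, $\mathtt{DC\text{-}HierSignSGD}$ uses $\mathcal{O}(\kappa)$ steps and $\mathcal{O}(d\kappa)$ anchor bits. By \eqref{eq:lower}, $N\le a\kappa$ forces $X\le\exp(\exp(a/c_\omega))$. For fixed $a$ and large $d$, this means $S=\Omega(d\kappa)$.

\item \textbf{Short anchors save at most a constant factor.} If $S\le\kappa d^{0.99}$, then $X\ge d^{0.01}$. The lower bound then has order $\kappa\log\log d$, as it does with no anchors.
\end{itemize}

\begin{remark}
The lower bounds concern signs of individual gradient coordinates, evaluated at points known to the coordinator. They do not cover signs taken after a rotation or a nonlinear encoding. Some restriction of this kind is necessary, since Theorem~\ref{thm:upper} with $k=d$ attains the dimension-free rate with $\mathcal{O}(d)$ general bits per step.
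\end{remark}

\section{Conclusion}

For two clusters with exact gradients in high dimension, we determined the tradeoff between anchor bits and sign steps in drift-corrected HFL. Above the accuracy level $\zeta$, plain signs achieve a dimension-free rate. Below it, that rate needs anchors whose size is linear in $d$, and learning the correction from signs alone costs a factor $\Theta(\log\log d)$. We leave open the exact threshold for devices with memory, the complexity for many clusters of small weight, and the tight tradeoff under gradient noise.

\appendices

\section{Proof of Theorem~\ref{thm:zeta}}\label{app:zeta}

For real $g$ and $y$, with $s=\sgn(g)$, we have
\[
g\sgn(y)\ge|g|-2\big(s(g-y)\big)_+ .
\]
Indeed, if $g\ne0$ and $\sgn(y)\ne s$, then $s(g-y)\ge|g|$, and the other cases are immediate. Taking $y=g_q+e$ gives
\[
g\sgn(g_q+e)\ge|g|-|g_q-g|+s(g_q-g)-2|e| .
\]
Apply this entrywise to $\bg=\nabla\F(\bw^{(t)})$, $\bg_q=\nabla\F_q(\bw^{(t)})$, and the stochastic gradient $\bg_q+\mathbf{e}_q^\tau$ of local step $\tau\in\{0,\dots,T_E-1\}$. The linear term cancels on averaging over $q$. Hence
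\[
\sum_qp_q\langle\bg,\sgn(\bg_q+\mathbf{e}_q^\tau)\rangle
\ge\|\bg\|_1-\zeta-2\sum_qp_q\|\mathbf{e}_q^\tau\|_1 .
\]
By A2 and A3, $\E\|\mathbf{e}_q^\tau\|_1\le\sigma d/\sqrt B+\tau L\mu$. Also $\|\bw^{(t+1)}-\bw^{(t)}\|_\infty\le\mu T_E$. Smoothness therefore gives
\begin{multline*}
\frac{\E[\F(\bw^{(t+1)})-\F(\bw^{(t)})]}{\mu T_E}\le-\E\|\bg\|_1+\zeta+\frac{2\sigma d}{\sqrt B}\\
+(T_E-1)L\mu+\frac{T_EL\mu}2 .
\end{multline*}
Summing over $t$ proves the bound. For the last claim, take $T_E=1$ and $\mu=(\eps-\zeta)/L$, and output a uniformly random iterate.

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:tight}}\label{app:upper}

We show that $\mathtt{Refine}$ reduces the error bound from $R$ to $R/2$. The anchor satisfies $\|\mathbf{n}\|_1\le k$. The number of such integer vectors is at most $\binom{2d+k}{k}\le(9d/k)^k$, which gives the bit count. After the anchor, no entry of $\bg_q-\bc_q$ has grown in magnitude, and all entries lie in $[-R/k,R/k]$. This is trivially true for $k=1$ as well. In a noncentral cell, the update leaves at most one third of the entry. In the central cell, the entry is at most $R/(6d)$ in magnitude. The new $\ell_1$ error is thus at most $R/3+R/6=R/2$.

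A sign step of length $\|\nabla\F(\mathbf{0})\|_1/L$ and A1 show that $\|\nabla\F(\mathbf{0})\|_1\le\sqrt{2L\Delta}$. By A4, $\|\nabla\F_q(\mathbf{0})\|_1\le\sqrt{2L\Delta}+\zeta/p_q$. The first loop therefore ends with error at most $2L\mu$. In the second loop, $\mathtt{Refine}$ reduces the error to $L\mu$, and the model update adds at most $L\mu$. So every call meets its assumption.

For any vectors $\bg$ and $\bc$,
\[
\langle\bg,\sgn(\bc)\rangle\ge\|\bc\|_1-\|\bg-\bc\|_1\ge\|\bg\|_1-2\|\bg-\bc\|_1 .
\]
With $\bc=\sum_qp_q\bc_q$, this yields
\[
\F(\bw^{(t+1)})\le\F(\bw^{(t)})-\mu\|\nabla\F(\bw^{(t)})\|_1+\tfrac52L\mu^2 .
\]
The average gradient norm is at most $\Delta/(\mu T_G)+5L\mu/2\le\eps$. This proves Theorem~\ref{thm:upper}.

The first claim of Corollary~\ref{cor:tight} follows from Theorem~\ref{thm:zeta}, and the lower bound in the second is Theorem~\ref{thm:lower}. For the upper bound, $\zeta\le2^\kappa\eps$ gives $I=\mathcal{O}(\kappa)$. Choose
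\[
k=\max\big\{1,\lfloor d/(C(1+X)^2)\rfloor\big\}
\]
with a large absolute constant $C$. Then $d/k\le2C(1+X)^2$, so $b_k=\mathcal{O}(\log\log(16+X))$. If $k\ge2$, then $X<d$ and hence $S=d\kappa/X$. The anchors use $\mathcal{O}(\kappa\sqrt{dk})=\mathcal{O}(d\kappa/(\sqrt C(1+X)))$ bits, which is at most $S$ for large $C$.

\section{The Hard Instances}\label{app:instance}

Fix $\gamma\in(0,1/20]$, and put $P=\lceil16/\gamma\rceil$ and $r=4/\gamma$. Fix a smooth nondecreasing function $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$, $\vartheta=1$ on $[2,\infty)$, and $\vartheta'\le2$.

\subsection{One Coordinate}

We need functions $g_{q,s}$ and $\beta_s$ on $\R$, for $q\in\{1,2\}$ and phases $s\in\{1,\dots,P\}$. Family I serves for Theorem~\ref{thm:lower} and Family II for Theorem~\ref{thm:memory}. In Family I, a \emph{probe} is a function of the form $s\mapsto\theta g_{q,s}(x)$ with $\theta,x\in\R$. In Family II, it is any finite sum of such functions with the same $q$.

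\begin{lemma}\label{lem:waves}
For every $\tau_0>0$, both families can be chosen so that the following hold, with $H=1+\gamma$ in Family I and $H=12P$ in Family II.
\begin{enumerate}
\item[(a)] Each $g_{q,s}$ is bounded and Lipschitz, and $|\int_0^xg_{q,s}|\le\tau_0$ for all $x$. Each $\beta_s$ is smooth, periodic, and nonnegative, and $\sum_s\beta_s\le1$.
\item[(b)] $\frac12|g_{1,s}+g_{2,s}|\ge1-\beta_s$ and $\frac12|g_{1,s}-g_{2,s}|\le H$.
\item[(c)] For each probe $\phi$ and each $\delta\in\R$, there is at most one integer $\ell$ for which $\sgn(r^\ell\phi(s)+\delta)$ depends on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to obtain bounded antiderivatives. Replacing $x$ by a large multiple of $x$ then achieves $\tau_0$ and preserves the other properties. For (c), it suffices that each probe either is constant or has a fixed sign and satisfies $\max|\phi|<r\min|\phi|$. Indeed, dependence on $s$ requires $|\delta|\in[r^\ell\min|\phi|,r^\ell\max|\phi|]$, and these intervals are then disjoint.

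\emph{Family I.} Let $W=4P+4$. On $[0,W]$ put
\begin{align*}
f_s(x)&=\max\{-1,\min\{1,4s-x\}\},\\
h(x)&=(1+\gamma)\min\{x,1,W-x\}.
\end{align*}
Extend both functions to $\R$ so that a shift by $W$ reverses their sign. They are Lipschitz and have periodic antiderivatives. Set $g_{1,s}=f_s+h$ and $g_{2,s}=f_s-h$. Let $\beta_s$ be a smooth $W$-periodic bump with values in $[0,1]$. On $[0,W]$ it equals one on $[4s-1,4s+1]$ and vanishes outside $(4s-2,4s+2)$. Then (a) and (b) hold. Where $|h|<1+\gamma$, the value $f_s(x)$ does not depend on $s$. Elsewhere $g_{q,s}(x)$ has a sign independent of $s$ and a magnitude in $[\gamma,2+\gamma]$. This gives (c).

\emph{Family II.} Let $\theta_s=\frac\pi6(1+s/P)$ and
\[
g_{1,s}(x)=2H\cos\theta_s\sin x,\quad g_{2,s}(x)=-2H\sin\theta_s\cos x .
\]
Their half-sum is $H\sin(x-\theta_s)$ and their half-difference is $H\sin(x+\theta_s)$. Let $\beta_s$ be a smooth $\pi$-periodic bump with values in $[0,1]$. It equals one within distance $\pi/(24P)$ of $\theta_s+\pi\mathbb{Z}$ and vanishes at distance $\pi/(12P)$ or more. Beyond the first distance, $|\sin(x-\theta_s)|\ge1/(12P)$. So (a) and (b) hold. Every probe is a multiple of $\cos\theta_s$ or of $\sin\theta_s$, and these lie in $[1/2,\sqrt3/2]$. This gives (c).
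\end{proof}

\subsection{Keys}

Let $m,K\ge1$ be integers and $Z=\sum_{\ell=1}^Kr^{-\ell}\le1$. A random \emph{type} is a pair $(\ell,s)$ with independent entries. The phase $s$ is uniform on $\{1,\dots,P\}$. The level $\ell\in\{1,\dots,K\}$ has probability $r^{-\ell}/Z$ and weight $\lambda(\ell)=Zr^\ell/(Km)$. Thus
\begin{equation}\label{eq:mass}
\Pr(\ell)\,\lambda(\ell)=\frac1{Km},\qquad\lambda_{\max}:=\lambda(K)\le\frac{r^K}m .
\end{equation}
A \emph{key} consists of $m$ independent types. Draw $T$ independent keys, and write $\lambda_{ji}$ and $s_{ji}$ for the weights and phases of key $j$. For $\bx\in\R^m$ define
\[
y_{qj}(\bx)=\sum_i\lambda_{ji}\!\int_0^{x_i}\!g_{q,s_{ji}},\quad
a_j(\bx)=\sum_i\lambda_{ji}\beta_{s_{ji}}(x_i).
\]
The keys are \emph{balanced} if $\Lambda_j=\sum_i\lambda_{ji}$ lies in $[1-\gamma,1+\gamma]$ for all $j$.

\subsection{The Losses}

Let $\psi:\R\to[0,1]$ be smooth, zero on $\mathcal{I}=[-\frac18,\frac18]\cup[\frac78,\frac98]$, and one outside $(-\frac14,\frac14)\cup(\frac34,\frac54)$. For $\bu\in\R^T$ put
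\[
D(\bu)=\sum_j\psi(u_j)^2,\qquad\chi(\bu)=1-\vartheta(4D(\bu)).
\]
On the support of $\chi$ we have $D\le1/2$. Moreover, $\|\nabla D\|_2^2\le4D\sup|\psi'|^2$, and the Hessian of $D$ is diagonal with bounded entries. So the gradient and Hessian of $\chi$ have Euclidean norm and operator norm at most an absolute constant $C_\chi\ge1$. Define
\[
\chi_j(\bu)=\chi(\bu)\,\mathbb{I}\{u_1,\dots,u_{j-1}\ge\tfrac12,\ u_j<\tfrac12\}.
\]
Since $\chi$ vanishes near each hyperplane $u_l=1/2$, the $\chi_j$ are smooth, obey the same bounds, and have disjoint closed supports. On the support of $\chi_j$ we have $|u_j|\le1/4$.

Let $n\ge1$. Split the coordinates of $\R^{nT}$ into $T$ blocks of size $n$. Let $\bnu_j$ be supported on block $j$, with independent uniform entries $\pm1/\sqrt n$. These vectors are orthonormal, and we draw them independently of each other and of the keys.

We use Kashin's theorem~\cite{kashin} in the following form. There is an absolute constant $C_0\ge1$ such that, for every $n'$, some $n'\times2n'$ matrix $\bA$ satisfies
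\begin{equation}\label{eq:kashin}
\|\bz\|_2\le\|\bA^{\top}\bz\|_1\le C_0\|\bz\|_2\quad\text{for all }\bz\in\R^{n'}.
\end{equation}
By duality, $\|\bA\bxi\|_2\le C_0\|\bxi\|_\infty$. We take $n'=nT$.

Put $R=3\sqrt T$, and define the soft projection
\[
\Pi(\bz)=\frac{R\,\bz}{\|\bz\|_2}\int_0^{\|\bz\|_2/R}(1-\vartheta(t))\,dt,\qquad\Pi(\mathbf{0})=\mathbf{0}.
\]
It is the identity on the ball of radius $R$, and $\|\Pi(\bz)\|_2\le\min\{\|\bz\|_2,2R\}$. Its Jacobian has norm at most one and is Lipschitz with constant $\mathcal{O}(1/R)$.

Apply Lemma~\ref{lem:waves} with $\tau_0=\gamma/(2C_0C_\chi)$. Then set
\begin{gather*}
C_1=\tfrac32C_\chi+2,\qquad C_2=\tfrac8\gamma\max_s\sup|\beta_s'|,\\
\alpha=\min\Big\{\frac1{16C_1},\frac{\gamma}{2C_2}\Big\},\qquad\eta=\frac\alpha2,\\
M(u)=\int_0^u\vartheta(t/\eta)\,dt,\qquad\Gamma(a)=\vartheta(2a/\gamma).
\end{gather*}
For $\bw=(\bxi,\bx)\in\R^{2nT}\times\R^m$, write $\bz=\bA\bxi$ and $u_j=\langle\bnu_j,\Pi(\bz)\rangle$. The two unscaled losses are
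\begin{multline}\label{eq:instance}
\Phi_q(\bw)=\frac12\|\bz\|_2^2-\sum_{j=1}^TM(u_j)\\
+\alpha\sum_{j=1}^T\chi_j(\bu)\big[y_{qj}(\bx)-2\Gamma(a_j(\bx))\,u_j\big],
\end{multline}
and $\Phi=(\Phi_1+\Phi_2)/2$.

\begin{lemma}\label{lem:geometry}
There is $L_0\ge1$, depending only on $\gamma$ and the family, such that the following hold for balanced keys.
\begin{enumerate}
\item[(a)] Each $\Phi_q$ satisfies A2 with constant $L_0$, and $\Phi(\mathbf{0})-\inf\Phi\le T$.
\item[(b)] $\|\nabla\Phi_q-\nabla\Phi\|_1\le\alpha((1+\gamma)H+\gamma)$ everywhere.
\item[(c)] $\|\nabla\Phi(\bw)\|_1\ge\alpha(1-3\gamma)$ whenever $u_T<1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_q(\bu,\bx)$ be the last sum in \eqref{eq:instance}, without the factor $\alpha$. Near any point, at most one of its terms is nonzero. Since $\Lambda_j\le2$, we have $|y_{qj}|\le2\tau_0\le1$, and therefore
\begin{equation}\label{eq:bounds}
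|E_q|\le\tfrac32,\quad\|\nabla_{\bu}E_q\|_2\le C_1,\quad\|\nabla(\Gamma\circ a_j)\|_1\le C_2 .
\end{equation}

(a) The functions $y_{qj}$ and $a_j$ are sums of univariate functions with total weight at most two. Hence they, and also $\Gamma\circ a_j$, are bounded and have bounded Lipschitz gradients from $\ell_\infty$ to $\ell_1$, with constants $\mathcal{O}_\gamma(1)$. The same is true of $\chi_j$ and $u_j\chi_j$ in the Euclidean norm. By the product rule and the disjoint supports, $E_q$ is $\mathcal{O}_\gamma(1)$-smooth in the norm $\|\bu\|_2+\|\bx\|_\infty$. The function $\sum_jM(u_j)$ has a diagonal Hessian with entries at most $2/\eta$.

The $\bu$-gradient of $\alpha E_q-\sum_jM(u_j)$ has Euclidean norm at most $\sqrt T+1/16$. So composing with $\Pi$ adds only $\mathcal{O}(\sqrt T/R)=\mathcal{O}(1)$ to the smoothness constant. Substituting $\bz=\bA\bxi$ and using \eqref{eq:kashin} gives A2. Finally, $\Phi(\mathbf{0})=0$ and $M(u)\le|u|$, so
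\[
\Phi\ge\tfrac12\|\bz\|_2^2-\sqrt T\|\bz\|_2-\tfrac32\alpha\ge-T .
\]

(b) We have $\Phi_q-\Phi=\pm\frac\alpha2\sum_j\chi_j(y_{1j}-y_{2j})$. Its $\bx$-gradient has $\ell_1$ norm at most $\alpha(1+\gamma)H$. Its $\bxi$-gradient has $\ell_1$ norm at most $2\alpha C_0C_\chi\tau_0=\alpha\gamma$.

(c) Regard $\Phi$ as a function of $(\bz,\bx)$. By \eqref{eq:kashin}, $\|\nabla_{\bxi}\Phi\|_1\ge\|\nabla_{\bz}\Phi\|_2$. If $\|\bz\|_2\ge R$, this is at least $3\sqrt T-\sqrt T-1/16>\alpha$. So assume $\|\bz\|_2<R$. The derivative of $\Phi$ along $\bnu_j$ is then
\[
G_j=u_j-M'(u_j)+\tfrac\alpha2\,\partial_{u_j}(E_1+E_2).
\]
Note that $M'=0$ on $(-\infty,\eta]$, that $M'=1$ on $[\alpha,\infty)$, and that $\alpha\le1/32$. If some $u_j\notin\mathcal{I}$, then $|u_j-M'(u_j)|\ge1/8$. By \eqref{eq:bounds}, $|G_j|\ge1/16\ge\alpha$.

Otherwise, let $j$ be the first index with $u_j<1/2$. It exists because $u_T<1/2$. Then $|u_j|\le1/8$ and $\chi_j=1$ near $\bu$, so
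\[
G_j=u_j-M'(u_j)-2\alpha\Gamma(a_j(\bx)).
\]
We have $G_j\le-\alpha$ if $u_j\ge\alpha$, if $u_j\le-\alpha$, and also if $|u_j|<\alpha$ and $a_j(\bx)\ge\gamma$. In the remaining case, $|u_j|<\alpha$ and $a_j(\bx)<\gamma$. Lemma~\ref{lem:waves}(b) and \eqref{eq:bounds} then give
\[
\|\nabla_{\bx}\Phi\|_1\ge\alpha\big(\Lambda_j-a_j(\bx)-2\alpha C_2\big)\ge\alpha(1-3\gamma).\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:memory}}\label{app:lower}

\subsection{Searching for One Key}

Consider one random key, and drop the index $j$. In each round, a deterministic \emph{strategy} chooses two pairs $(\phi,\delta)$ for every coordinate $i$, where $\phi$ is a probe. For each pair it learns $\sgn(\lambda_i\phi(s_i)+\delta)$. Its choices may depend on the earlier answers in all coordinates. After $t$ rounds it outputs $\bx\in\R^m$.

\begin{lemma}\label{lem:key}
If $9^t\le\gamma K/16$, every $t$-round strategy satisfies
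\[
\Pr\{a(\bx)\ge\gamma/2\}\le\exp\big(-\gamma/(4\lambda_{\max})\big).
\]
\end{lemma}

\begin{proof}
First consider a strategy for a single coordinate, with output $x$. It is a tree of depth $t$ with at most nine children per node, so it contains at most $9^t$ pairs $(\phi,\delta)$. By Lemma~\ref{lem:waves}(c), for all but $9^t$ levels, no answer anywhere in the tree depends on $s$. Given such a level, $x$ is fixed, and $\beta_s(x)$ has mean at most $1/P$. By \eqref{eq:mass},
\[
\E[\lambda\beta_s(x)]\le\frac1m\Big(\frac{9^t}K+\frac1P\Big)\le\frac\gamma{8m}.
\]
Put $\theta=1/\lambda_{\max}$. Since $e^y\le1+2y$ on $[0,1]$,
\begin{equation}\label{eq:mgf}
\E\,e^{\theta\lambda\beta_s(x)}\le e^{\theta\gamma/(4m)} .
\end{equation}

We pass to $m$ coordinates by an induction in the manner of~\cite{nisan}. For a set $B$ of types, let $V_t(B)$ be the supremum of $\E[\mathbb{I}_B\,e^{\theta\lambda\beta_s(x)}]$ over single-coordinate $t$-round strategies. We claim that every $t$-round strategy on $m$ coordinates satisfies
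\[
\E\big[\mathbb{I}_{B_1\times\dots\times B_m}e^{\theta a(\bx)}\big]\le\prod_iV_t(B_i)
\]
for all $B_1,\dots,B_m$. For $t=0$ this follows from independence. For $t\ge1$, the first round splits each $B_i$ into parts $B_{i,o}$ according to the answer $o$. A vector of answers selects a product of such parts. By induction, the left side is at most
\begin{align*}
\sum_{o_1,\dots,o_m}\prod_iV_{t-1}(B_{i,o_i})&=\prod_i\sum_oV_{t-1}(B_{i,o})\\
&\le\prod_iV_t(B_i).
\end{align*}
The last step holds because a single-coordinate strategy can ask the same first questions and then continue separately on each part.

Taking every $B_i$ to be the set of all types and using \eqref{eq:mgf}, we get $\E e^{\theta a(\bx)}\le e^{\theta\gamma/4}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Parameters}

For Theorem~\ref{thm:lower}, use Family I with $\gamma=\omega/10$. For Theorem~\ref{thm:memory}, use Family II with $\gamma=1/20$. Put
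\[
\varsigma=\frac{(1+5\gamma)\eps}{\alpha},\quad
T=\Big\lfloor\frac{L\Delta}{\varsigma^2L_0}\Big\rfloor,\quad n=\lceil d^{1/4}\rceil,
\]
and $m=d-2nT$. For large $\kappa$ we have $T=\Theta_\gamma(\kappa)$ and $1\le T\le\kappa\le d^{1/8}$. Also $2nT\le4d^{3/8}$ and $m\ge d/2$. Define
\[
\F_q(\bw)=\frac{\varsigma^2L_0}{L}\,\Phi_q\Big(\frac{L\bw}{\varsigma L_0}\Big).
\]
For balanced keys, Lemma~\ref{lem:geometry} gives A1 and A2. The dissimilarity is at most $(1+5\gamma)((1+\gamma)H+\gamma)\eps$. This is at most $(1+10\gamma)\eps$ in Family I and at most $6000\eps$ in Family II, so A4 holds. After rescaling its queries, we may regard the method as acting on $\Phi_1$ and $\Phi_2$.

Finally, set
\begin{gather*}
\bar S=\lceil4S/T\rceil+\lceil\sqrt d\,\rceil,\quad
K=\max\Big\{1,\Big\lfloor\log_r\frac{\gamma d}{16\bar S}\Big\rfloor\Big\},\\
b=\max\big\{0,\lfloor\log_9(\gamma K/16)\rfloor\big\}.
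\end{gather*}
Then $b\le\log d$. If $K>1$, then \eqref{eq:mass} gives
\begin{equation}\label{eq:lmax}
\lambda_{\max}\le\gamma/(8\bar S).
\end{equation}
For $X\ge1$, the ratio $d/\bar S$ is at least $\sqrt X$ times a positive constant depending on $\gamma$. Hence $b+1\ge c_\gamma\log\log(16+X)$ for some $c_\gamma>0$ when $X$ is large in terms of $\gamma$. For the other values of $X$, the same holds with a smaller $c_\gamma$ because $b+1\ge1$. It therefore suffices to show that a method with
\begin{equation}\label{eq:few}
N<(b+1)T/2
\end{equation}
does not have accuracy $\eps$.

\subsection{A Simulated Run}

Fix the seed of the method. Add a step $N+1$ in which both clusters are queried at the output point. Let $\Phi_q^{[j]}$ be obtained from \eqref{eq:instance} by keeping only the terms $M(u_l)$ with $l<j$ and the terms of the last sum with index $l\le j$, and by evaluating each $\chi_l$ at $(u_1,\dots,u_{j-1},0,\dots,0)$. The definitions give three facts.
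\begin{enumerate}
\item[(i)] $\Phi_q^{[j]}$ depends only on $\bnu_1,\dots,\bnu_j$ and keys $1,\dots,j$.
\item[(ii)] Near a point with $a_j(\bx)<\gamma/2$, the function $\Gamma\circ a_j$ vanishes, so $\Phi_q^{[j]}$ does not depend on $\bnu_j$.
\item[(iii)] Near a point with $|u_l|<\eta$ for all $l\ge j$, we have $\Phi_q^{[j]}=\Phi_q$.
\end{enumerate}

The simulated run starts in stage $1$. In stage $j$, the clusters compute their new gradients from $\Phi_q^{[j]}$. The last step of stage $j$ is its first step in which one of the two query points has $a_j(\bx)\ge\gamma/2$. The run stops after stage $T$ or after step $N+1$. Call a stage \emph{short} if it is completed in at most $b$ steps and uses at most $4S/T$ anchor bits from the two clusters together. We bound the probabilities of three bad events.

\emph{1) The keys are not balanced.} If $K=1$, then $\Lambda_j=1$. Otherwise $\Lambda_j$ has mean one and variance at most $\lambda_{\max}$. By Chebyshev's inequality and \eqref{eq:lmax}, this event has probability at most $T/(8\gamma\sqrt d)$.

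\emph{2) For some $j$, a query in stages $1,\dots,j$ has $|u_j|\ge\eta$.} By (i) and (ii), all query points in these stages are determined by the keys and $\bnu_1,\dots,\bnu_{j-1}$. They are thus independent of $\bnu_j$. Since $\|\Pi(\bz)\|_2^2\le36T$, Hoeffding's inequality bounds the probability of this event by
\[
4(N+1)T\exp\big(-\eta^2n/(72T)\big).
\]

\emph{3) Some stage is short.} This is impossible if $b=0$. So let $b\ge1$, in which case $K>1$ and $9^b\le\gamma K/16$. Fix $j$, and condition on $\bnu_1,\dots,\bnu_{j-1}$ and keys $1,\dots,j-1$. By (i), this determines the run before stage $j$, and key $j$ is still random. In any step of stage $j$ other than the last,
\[
\partial_{x_i}\Phi_q^{[j]}=\alpha\chi_j(u_1,\dots,u_{j-1},0,\dots,0)\,\lambda_{ji}\,g_{q,s_{ji}}(x_i)+e_{qi}.
\]
Here $e_{qi}$ and the value of $\chi_j$ are determined by the query point and the conditioned variables. The two signs received for coordinate $x_i$ are therefore answers to probes of key $j$. With memory this remains true in Family II: gradients from stage $j$ combine into one probe, and gradients from earlier stages only change the shift $\delta$.

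The remaining messages are the anchors and the signs of the $\bxi$-coordinates. The latter take at most $8nT\le16d^{3/8}$ bits per step. If stage $j$ is short and $d$ is large, the remaining messages of the stage fit into a string of $\bar S$ bits.

Now fix any such string, and let the coordinator read these messages from it. If the string runs out or the method stops, continue arbitrarily. For each $t<b$ and each $q$, the $\bx$-part of the query to cluster $q$ after $t$ steps of the stage is then the output of a $t$-round strategy. If the stage is short, one of these $2b\,2^{\bar S}$ strategies outputs a point with $a_j(\bx)\ge\gamma/2$. By Lemma~\ref{lem:key}, \eqref{eq:lmax}, and a union bound over $j$, the third event has probability at most
\[
2bT\,2^{\bar S}e^{-2\bar S}\le2bTe^{-\sqrt d}.
\]

\subsection{Completing the Proof}

We have $T\le d^{1/8}$, $n/T\ge d^{1/8}$, $b\le\log d$, and \eqref{eq:few}. So the three bounds sum to at most $\gamma$ once $d$ is large in terms of $\gamma$. This is ensured by $d\ge\kappa^8$ and the lower bound on $\kappa$.

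Suppose that no bad event occurs. The anchors total at most $2S$ bits, so at most $T/2$ stages use more than $4S/T$ bits. Every other completed stage lasts at least $b+1$ steps. By \eqref{eq:few}, the first $N$ steps do not complete all $T$ stages. Step $N+1$ therefore belongs to some stage $j\le T$.

Because the second event does not occur, (iii) and induction on the steps show that the simulated run equals the true run. For the same reason, the output has $|u_T|<\eta$. Lemma~\ref{lem:geometry}(c) then gives
\begin{equation}\label{eq:final}
\|\nabla\F(\hat\bw)\|_1\ge(1+5\gamma)(1-3\gamma)\eps .
\end{equation}

For every seed, the keys are thus balanced and \eqref{eq:final} holds with probability at least $1-\gamma$ over the instance. There are finitely many instances. Averaging shows that, for one fixed instance with balanced keys, \eqref{eq:final} holds with probability at least $1-\gamma$ over the seed. On that instance,
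\[
\E\|\nabla\F(\hat\bw)\|_1\ge(1-\gamma)(1-3\gamma)(1+5\gamma)\eps>\eps,
\]
since the product equals $1+\gamma-17\gamma^2+15\gamma^3$ and $\gamma\le1/20$. This proves both theorems.

\begin{thebibliography}{99}
\bibitem{bernstein} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in \emph{Proc. ICML}, 2018.
\bibitem{kazemi} A. Kazemi, S. M. Azimi-Abarghouyi, G. Fodor, and C. Fischione, ``Mitigating heterogeneity-induced drift in hierarchical sign-based federated learning,'' arXiv preprint, Feb. 2026.
\bibitem{balles} L. Balles, F. Pedregosa, and N. Le Roux, ``The geometry of sign gradient descent,'' arXiv:2002.08056, 2020.
\bibitem{safaryan} M. Safaryan and P. Richt\'arik, ``Stochastic sign descent methods: New algorithms and better theory,'' in \emph{Proc. ICML}, 2021.
\bibitem{jin} R. Jin, Y. Huang, X. He, H. Dai, and T. Wu, ``Stochastic-sign SGD for federated learning with theoretical guarantees,'' arXiv:2002.10940, 2020.
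\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{Proc. ICML}, 2019.
\bibitem{jiang} W. Jiang, Z. Li, and L. Zhang, ``Revisiting distributed sign-based variance reduction,'' arXiv:2609.18656, 2026.
\bibitem{tao} H. Tao, D. Yu, and L. Zhang, ``When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds,'' arXiv:2605.06615, 2026.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\bibitem{mayekar} P. Mayekar and H. Tyagi, ``Limits on gradient compression for stochastic optimization,'' arXiv:2001.09032, 2020.
\bibitem{alistarh} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222, 2020.
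\bibitem{nisan} N. Nisan, S. Rudich, and M. Saks, ``Products and help bits in decision trees,'' in \emph{Proc. FOCS}, 1994, pp. 318--329.
\bibitem{diana} K. Mishchenko, E. Gorbunov, M. Tak\'a\v{c}, and P. Richt\'arik, ``Distributed learning with compressed gradient differences,'' arXiv:1901.09269, 2019.
\bibitem{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{natural} S. Horv\'ath, C.-Y. Ho, L. Horv\'ath, A. N. Sahu, M. Canini, and P. Richt\'arik, ``Natural compression for distributed deep learning,'' arXiv:1905.10988, 2019.
\bibitem{kashin} B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 41, no. 2, pp. 334--351, 1977.
\end{thebibliography}

\end{document}
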